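# Limits of approximating optimal conformity measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk, Nouretdinov, Fedorova, Petej, and Gammerman found optimal conformity measures for ten criteria of efficiency and asked for approximation schemes in the cases they left unsolved. We answer their question for all ten criteria. Unless P = NP, a scheme exists exactly when the conformal predictor is unconditional or the criterion is probabilistic. For the two non-probabilistic observed criteria, we show that the limit of polynomial-time approximation coincides with a statistical quantity: the gain from randomisation beyond the usual smoothing. In particular, if the best smoothed label-conditional predictor includes a false label with probability below $\delta$, then the best guarantee attainable in polynomial time is $\delta\ln(1/\delta)+O(\delta)$.

## 1 Introduction

Every conformity measure gives a valid conformal predictor, so the choice between them is made on grounds of efficiency. The paper [16] studies this choice for ten criteria of efficiency when the data-generating distribution is known. Four of the criteria are optimised by the conditional probability of the label and are called *probabilistic* ("conditionally proper" in [15]). The other six include the two traditional criteria, confidence and the frequency of multiple predictions.

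For smoothed predictors, [16] gives explicit optimal conformity measures for all ten criteria in the unconditional case, and for the probabilistic criteria in the label-conditional case. Its last paragraph asks for polynomial approximation schemes in two further cases:

- deterministic predictors;
- smoothed label-conditional predictors under non-probabilistic criteria.

Sadinle, Lei, and Wasserman [13, Section 3.1] describe a closely related label-conditional problem as hard to solve in general. We are not aware of any earlier inapproximability result for these criteria.

Section 2 fixes the definitions. Section 3 gives schemes for all cases in which the predictor is unconditional or the criterion is probabilistic. Section 4 shows that no other case has one. It also locates the limit of approximation for two criteria, observed unconfidence and observed multiple predictions. The main tool is Theorem 2: a single distribution on which extra randomisation beats every conformal predictor yields NP-hardness with the same gap. These results are proved in Section 5. Section 6 treats a fixed number of labels and corrects a claim of [16] about the binary case, and Section 7 lists open questions.

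The closest earlier work is in scheduling. Deterministic label-conditional p-values are completion times on machines indexed by the labels, and minimising observed unconfidence is then a variant of concurrent open shop scheduling. That problem has approximation threshold 2 (see [9] for algorithms and [1, 12] for hardness). Our two constants for deterministic predictors are therefore essentially inherited from [12] and from the hardness of hypergraph vertex cover [2].

Smoothed predictors behave differently. Tied objects share one random number, which makes the usual hard scheduling instances easy, and the thresholds change. The principle that an integrality gap implies hardness is known for strict monotone constraint problems under the Unique Games Conjecture [7]. In our setting it follows, without that assumption, from a theorem of Guruswami and Lee [4].

## 2 Criteria of Efficiency in the Idealised Setting

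Let $\mathbf X$ and $\mathbf Y$ be finite object and label spaces, $|\mathbf Y|\ge2$. The input is a probability distribution $Q$ on $\mathbf Z:=\mathbf X\times\mathbf Y$, given as a table of rational numbers, with positive marginals $Q_{\mathbf X}$ and $Q_{\mathbf Y}$. Objects of probability zero arising in our constructions are deleted. Set $q_y(x):=Q(x,y)/Q_{\mathbf Y}(y)$.

Let $q$ be a measure of mass at most 1 on a finite set $J$, and let $\preceq$ be an order on $J$. Orders may always have ties, and a *class* is a maximal set of tied elements. The *interval* and the *p-value* of $j\in J$ are
$$(a,b):=\bigl(q\{i\mid i\prec j\},\ q\{i\mid i\preceq j\}\bigr),\qquad p(j):=(1-\tau)a+\tau b .$$
For *smoothed* predictors $\tau$ is uniform on $[0,1]$, and, as in [16], one $\tau$ serves all p-values. For *deterministic* predictors $\tau=1$.

A conformity measure is a function $A:\mathbf Z\to\mathbb R$. The *unconditional* p-values $p(x,y)$ come from the measure $Q$ and the order that $A$ induces on $\mathbf Z$. The *label-conditional* ones come, for each $y$, from $q_y$ and the order that $A(\cdot,y)$ induces on $\mathbf X$. The prediction set at level $\epsilon\in(0,1)$ is $\Gamma^\epsilon(x):=\{y\mid p(x,y)>\epsilon\}$.

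Each criterion is the expectation, over $(x,y)\sim Q$ and $\tau$, of a function of the numbers $\ell(p(x,y'))$, $y'\in\mathbf Y$, as shown in Table 1.

**Table 1.** The ten criteria, with the probabilistic ones in italics.

| Function of the numbers $\ell(p(x,y'))$ | $\ell(p)=p$ | $\ell(p)=\mathbf 1_{\{p>\epsilon\}}$ |
|---|---|---|
| sum | *S* | *N* |
| second largest | U (unconfidence) | M (multiple) |
| sum minus the largest | F (fuzziness) | E (excess) |
| largest over $y'\ne y$ | OU (observed unconfidence) | OM (observed multiple) |
| sum over $y'\ne y$ | *OF* | *OE* |

We write $C(A)$ for the value of a criterion $C$ and set $\operatorname{opt}_C:=\min_AC(A)$. The level $\epsilon$ is a fixed rational number, and we ignore the secondary tie-breaking rules of [16]. Notice that
$$\mathrm U\le\mathrm{OU},\qquad \mathrm U\le\mathrm F,\qquad \mathrm M\le\mathrm{OM},\qquad \mathrm M\le\mathrm E.\tag{1}$$

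An *approximation scheme* finds, for each fixed $\eta>0$ and in polynomial time, an $A$ with $C(A)\le(1+\eta)\operatorname{opt}_C$. It is *fully polynomial* if the time is also polynomial in $1/\eta$. Since $C(A)$ is computable in polynomial time, hardness of estimating $\operatorname{opt}_C$ implies hardness of finding a good $A$.

## 3 Cases that Admit Approximation Schemes

**Theorem 1.** *Suppose the predictor is unconditional or the criterion is probabilistic. If the predictor is smoothed or the criterion does not depend on $\epsilon$, an optimal conformity measure can be found in polynomial time. Otherwise there is a fully polynomial approximation scheme.*

*Proof.* Theorems 1–5 of [16] give explicit optimal measures in the smoothed cases, so let $\tau=1$.

Consider first an unconditional predictor at level $\epsilon$. It amounts to a choice of sets $\Gamma(x)$ whose excluded mass $Q\{(x,y)\mid y\notin\Gamma(x)\}$ is at most $\epsilon$. Among sets of a given size, a set of most probable labels minimises both the excluded mass and the contribution of $x$ to the criterion. This leaves a multiple-choice knapsack problem with $|\mathbf Y|+1$ options per object.

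The standard scheme applies. Guess the largest cost $c$ of an option used by an optimum, discard costlier options, and round costs up to multiples of $\eta c/|\mathbf X|$ (no rounding is needed if $c=0$). Then find the least excluded mass for each rounded total by dynamic programming. For label-conditional N and OE there is one such problem per label.

Now let $\ell(p)=p$. Breaking ties does not increase p-values, so we consider strict orders. The p-values are then completion times of jobs on one machine, with masses as lengths. A weighted sum of completion times is minimised by sorting by the ratio of length to weight [14]. This settles S and OF, label by label in the label-conditional case.

It remains to treat unconditional U, F, and OU. Let $\hat y(x)$ be a most probable label for $x$. If $(x,\hat y(x))$ is not the last example with object $x$, swap it with the last one. No position gets a later completion time, so U and F do not increase. Neither does OU: if $(x,y)$ is last and $p_1\ge p_2$ are the two largest p-values of $x$, then $x$ contributes $Q_{\mathbf X}(x)p_1-Q(x,y)(p_1-p_2)$.

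So we may assume that $(x,\hat y(x))$ is last for each $x$. Then F is a weighted sum of completion times in which these examples have weight 0, and sorting by ratio minimises it while putting them last.

For U and OU, the other examples with object $x$ can be moved next to the latest of them at no cost. They then form one job, which must precede the job $(x,\hat y(x))$. The two jobs have weights $Q_{\mathbf X}(x)$ and $0$ for U, and weights $Q(x,\hat y(x))$ and $Q_{\mathbf X}(x)-Q(x,\hat y(x))$ for OU. A weighted sum of completion times under precedence constraints forming disjoint chains can be minimised in polynomial time [6]. ∎

## 4 Cases that do not Admit Approximation Schemes

From now on all predictors are label-conditional. Statements apply to both smoothed and deterministic predictors unless we say otherwise.

Call a family $(\xi_j)$ of $[0,1]$-valued random variables *valid for $q$* if
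$$\sum_jq(j)\,\mathbb P(\xi_j\le t)\le t\qquad\text{for all }t\ge0.\tag{2}$$
Let $\operatorname{opt}^*_C$ be the infimum of $C$ when the p-values are replaced by arbitrary random variables $\xi(x,y)$, independent of the test example, with $\xi(\cdot,y)$ valid for $q_y$ for each $y$. This is the best efficiency of any randomised label-conditionally valid predictor. Conformal p-values are valid, so $\operatorname{opt}^*_C\le\operatorname{opt}_C$.

**Theorem 2.** *(a) Let $0<\delta\le\gamma$. Suppose that at least one distribution satisfies both $\operatorname{opt}^*_{\mathrm{OU}}<\delta$ and $\operatorname{opt}_{\mathrm{OU}}>\gamma$. Then it is NP-hard, given $Q$, to distinguish $\operatorname{opt}_{\mathrm{OU}}<\delta$ from $\operatorname{opt}_{\mathrm U}>\gamma$. The same holds with OM and M in place of OU and U.*

*(b) A valid family attaining $\operatorname{opt}^*_{\mathrm{OM}}$, and one within a factor $1+\eta$ of $\operatorname{opt}^*_{\mathrm{OU}}$, can be computed in polynomial time.*

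We measure the largest possible gain from randomisation by
$$\rho:=\inf\{c\mid \operatorname{opt}_{\mathrm{OU}}\le c\operatorname{opt}^*_{\mathrm{OU}}\text{ for all }Q\},\qquad g(\delta):=\sup\{\operatorname{opt}_{\mathrm{OM}}(Q)\mid\operatorname{opt}^*_{\mathrm{OM}}(Q)<\delta\}.$$
By Theorem 2, these are exact computational thresholds:

- Estimating $\operatorname{opt}_{\mathrm{OU}}$ within any factor above $\rho$ takes polynomial time. Within any factor below $\rho$ it is NP-hard.
- For rational $\delta\le\gamma$, distinguishing $\operatorname{opt}_{\mathrm{OM}}<\delta$ from $\operatorname{opt}_{\mathrm{OM}}>\gamma$ takes polynomial time if $\gamma\ge g(\delta)$ and is NP-hard if $\gamma<g(\delta)$.

By (1), the two hardness statements also hold for U and M, respectively. The next two theorems evaluate the thresholds.

Let $\lambda\approx1.2034$ be the positive root of $\lambda\int_0^1e^{-\lambda v^2/2}\,dv=1$, and set
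$$\kappa:=\frac{1+\sqrt5}2,\qquad h(v):=\sqrt{1+\kappa v^2}-v,\qquad I:=\int_0^1h(v)\,dv\approx0.7262 .$$

**Theorem 3.** *For deterministic predictors, $\rho=2$. For smoothed predictors,*
$$1.66<2/\lambda\le\rho\le2\kappa I^2<1.71 .$$
*Conformity measures achieving the upper bounds within a factor $1+\eta$ can be found in polynomial time.*

**Theorem 4.** *Let $\delta\in(0,1)$. For deterministic predictors, $g(\delta)=1$. For smoothed predictors,*
$$\delta\Bigl(\ln\frac1\delta-4\Bigr)\le g(\delta)\le\delta\Bigl(\ln\frac1\delta+1\Bigr),$$
*where the lower bound assumes $\ln(1/\delta)\ge1/(1-\epsilon)$. A conformity measure achieving the upper bound can be found in polynomial time.*

The criteria F and E need a separate construction, which also gives more for M.

**Theorem 5.** *There is a constant $c>0$ with the following properties. For every $\epsilon\le0.45$ it is NP-hard to distinguish $\operatorname{opt}_{\mathrm E}=0$ from $\operatorname{opt}_{\mathrm M}\ge c\epsilon$. It is NP-hard to estimate $\operatorname{opt}_{\mathrm F}$ or $\operatorname{opt}_{\mathrm U}$ within an additive error $c$, or within a factor $1+c$. This holds even if all labels are equiprobable and each object has at most two labels of positive probability.*

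Table 2 collects the label-conditional results.

**Table 2.** What polynomial time can achieve, assuming P ≠ NP.

| Criterion | Deterministic | Smoothed | Theorems |
|---|---|---|---|
| *S, OF* | exact | exact | 1 |
| *N, OE* | fully polynomial scheme | exact | 1 |
| OU | threshold 2 | threshold $\rho\in(1.66,1.71)$ | 2, 3 |
| U | no factor below 2 | no factor below $\rho$ | 2, 3 |
| OM | no constant factor; $g(\delta)=1$ | no constant factor; $g(\delta)\sim\delta\ln(1/\delta)$ | 2, 4 |
| F | no scheme | no scheme | 5 |
| M, E ($\epsilon\le0.45$) | no finite factor | no finite factor | 5 |

**Corollary 1.** *Suppose P ≠ NP and $\epsilon\le0.45$. For each of the ten criteria, and for both smoothed and deterministic predictors, an approximation scheme exists if and only if the predictor is unconditional or the criterion is probabilistic.*

**Remark.** For OU and OM, $\operatorname{opt}^*$ is what conformal prediction achieves once a pure noise attribute is added to the objects. Let the attribute $i$ be uniform on $\{1,\dots,k\}$, and give $((x,i),y)$ the $(i/k)$-quantile of $\xi(x,y)$ as its conformity score. By (2), each p-value is at most the corresponding score, so the criterion exceeds that of $\xi$ by at most $1/k$. Thus an irrelevant attribute can reduce the optimal OM of a smoothed predictor from about $\delta\ln(1/\delta)$ to $\delta$.

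## 5 Proofs of Theorems 2–5

### 5.1 Proof of Theorem 2

We write the proof of (a) for OU and U. It uses only that $\ell:[0,1]\to[0,1]$ is nondecreasing with $\ell(0)=0$, so it covers OM and M as well.

A *system* consists of a finite set $J$ of items, a probability vector $w$ on $J$, and a finite family $\mathcal Q$ of measures on $J$ of mass at most 1, all rational. A *solution* is an order on $J$ for each $q\in\mathcal Q$; it defines p-values $p_q(j)$. Set
$$\operatorname{val}:=\min\sum_jw_j\,\mathbb E_\tau\max_{q\in\mathcal Q}\ell(p_q(j)),\qquad \operatorname{val}^*:=\inf\sum_jw_j\,\mathbb E\,\ell(\xi_j).$$
The minimum is over solutions, and the infimum is over families valid for all $q\in\mathcal Q$ at once. Items outside the support of $q$ can always be put first, where their interval is $(0,0)$.

**Lemma 1.** *For each system and rational $\eta\in(0,1)$ there is a distribution with*
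$$(1-\eta)\operatorname{val}\le\operatorname{opt}_{\mathrm U}\le\operatorname{opt}_{\mathrm{OU}}\le\operatorname{val}+\eta,\qquad\operatorname{opt}^*_{\mathrm{OU}}\le\operatorname{val}^*+\eta .$$
*It is computable in polynomial time if the supports of all $q\in\mathcal Q$ have size at most a constant $m$.*

*Proof.* The objects are the items and one extra object $*$. Label 0 has probability $1-\eta$ and $q_0=w$. Complete each $q\in\mathcal Q$ to a probability measure by putting the missing mass on $*$. Create $r$ labels with this conditional distribution, where $r$ exceeds the number of orders on $m+1$ points. All these labels share the probability $\eta$ equally.

For the upper bound on $\operatorname{opt}_{\mathrm{OU}}$, use an optimal solution of the system with $*$ last. For $\operatorname{opt}^*_{\mathrm{OU}}$, set $\xi(j,y):=\xi_j$ for $j\in J$ and $y\ne0$, and $\xi:=1$ elsewhere.

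For the lower bound, take any conformity measure. Two of the $r$ labels made from $q$ order $\operatorname{supp}q\cup\{*\}$ in the same way. Use this order for $q$ in the system. Each item $j$ then has two labels with p-values at least $p_q(j)$, so its second largest p-value is at least $\max_qp_q(j)$. Finally, $Q_{\mathbf X}(j)\ge(1-\eta)w_j$. ∎

A *region* is a nonempty subset $R$ of $\{(a,b)\mid0\le a\le b\}$ that is closed under decreasing the coordinates within this set. Its *cost* is
$$c(R):=\mathbb E_\tau\sup_{(a,b)\in R}\ell\bigl((1-\tau)a+\tau b\bigr),$$
and its *$L$-section* is $\{a\mid(a,L)\in R\}$. For fixed $L$, any two $L$-sections are nested. The region $R_j$ of an item in a solution is the smallest region containing all intervals of $j$. The value of the solution is then $\sum_jw_jc(R_j)$.

**Lemma 2.** *Let a measure $q$ and regions $R_j$, $j\in J$, be given. Some order gives every $j$ an interval in $R_j$ if and only if every nonempty $S\subseteq\operatorname{supp}q$ has a nonempty subset $B$ such that*
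$$\bigl(q(S\setminus B),\,q(S)\bigr)\in R_j\quad\text{for all }j\in B.\tag{3}$$

*Proof.* Given the order, let $B$ consist of the maximal elements of $S$. Their interval dominates the pair in (3). Conversely, take $S=\operatorname{supp}q$, make $B$ the top class, and repeat with $S\setminus B$. ∎

**From a distribution to a system.** Let $Q$ be the fixed distribution assumed in (a). Take $J:=\mathbf Z$ and $w:=Q$. For each label $y$ and each $f:\mathbf X\to\mathbf Y\setminus\{y\}$, include in $\mathcal Q$ the measure $q_{y,f}$ that puts mass $q_y(x)$ on $(x,f(x))$ for every $x$. We claim that
$$\operatorname{val}^*\le\operatorname{opt}^*_{\mathrm{OU}}(Q)<\delta,\qquad\operatorname{val}\ge\operatorname{opt}_{\mathrm{OU}}(Q)>\gamma.\tag{4}$$

For the first inequality, use $\xi_{(x,y)}:=\max_{y'\ne y}\xi(x,y')$. This is valid for $q_{y,f}$ because $\xi_{(x,f(x))}\ge\xi(x,y)$.

For the second, take the regions of an optimal solution and set $R'_{x,y}:=\bigcap_{y'\ne y}R_{(x,y')}$. Fix $y$ and a nonempty $S\subseteq\operatorname{supp}q_y$, and let $L:=q_y(S)$. As sections are nested, we can choose $f(x)\ne y$ so that $R_{(x,f(x))}$ and $R'_{x,y}$ have the same $L$-section. Lemma 2, applied to $q_{y,f}$ and $\{(x,f(x))\mid x\in S\}$, gives (3) for $q_y$, $S$, and the regions $R'_{x,y}$.

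By the other direction of Lemma 2, some conformity measure gives every $(x,y)$ an interval in $R'_{x,y}$. All false labels of an example $(x,y)$ then have intervals in $R_{(x,y)}$. This proves (4).

**The reduction.** We use the following case of the main theorem of [4].

> For every integer $k\ge2$ and every $\eta>0$, given a $k^2$-uniform hypergraph $(V,\mathcal E)$ with a probability measure $\mu$ on $V$, it is NP-hard to distinguish two cases. *Yes:* some colouring $\chi:V\to\{1,\dots,k\}$ uses every colour at least $k-1$ times in every edge. *No:* every set of measure at least $\eta$ contains an edge.

Define a new system with items $J\times V$ and weights $w_j\mu(v)$. For each $q\in\mathcal Q$ and each tuple of edges $e=(e_j)_{j\in J}$, it contains the measure
$$q_e(j,v):=q(j)\,\mathbf 1_{\{v\in e_j\}}/k^2 .$$
Since $J$, $\mathcal Q$, and $k$ are fixed, it has polynomial size and bounded supports. Denote its value by $\operatorname{val}'$.

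*The Yes case.* Take a valid family $(\xi_j)$ within $\eta$ of $\operatorname{val}^*$, with distribution functions $\Phi_j$. Set $t_j(i):=\min\{t\mid\Phi_j(t)\ge(i+1)/k\}$ for $i<k$, and $t_j(k):=1$. Comparison with the integral of the quantile function gives
$$\frac1k\sum_{i=1}^k\ell(t_j(i))\le\mathbb E\,\ell(\xi_j)+\frac2k .$$
For every $q_e$, order the items $(j,v)$ by the score $t_j(\chi(v))$.

Let $t<1$, and let $m$ be the number of colours $i$ with $t_j(i)\le t$. If $m\ge1$, then $(m+1)/k\le\Phi_j(t)$, and these colours occupy at most
$$k^2-(k-m)(k-1)\le(m+1)k\le k^2\Phi_j(t)$$
vertices of $e_j$. By (2), the items with score at most $t$ have $q_e$-mass at most $t$. This is also true for $t=1$. Hence no p-value of an item exceeds its score. Averaging over the $k$ cyclic shifts of the colours, we obtain
$$\operatorname{val}'\le\operatorname{val}^*+\eta+2/k.\tag{5}$$

*The No case.* Let $R_{j,v}$ be the regions of an optimal solution, and define the regions
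$$R_j:=\bigl\{(a,b)\bigm|\mu\{v\mid(a,b)\in R_{j,v}\}>1-\eta\bigr\}.$$
Comparing the suprema for each $\tau$ gives $(1-\eta)c(R_j)\le\sum_v\mu(v)c(R_{j,v})$.

We check (3) for the regions $R_j$. Fix $q\in\mathcal Q$ and a nonempty $S\subseteq\operatorname{supp}q$, and let $L:=q(S)$. For each $j$, list the vertices by increasing $L$-section of $R_{j,v}$. The shortest initial segment of measure at least $\eta$ contains an edge $e_j$. Each $v\in e_j$ is preceded by vertices of total measure less than $\eta$, so the $L$-section of $R_{j,v}$ is contained in that of $R_j$.

Apply Lemma 2 to $q_e$ and $S':=\{(j,v)\mid j\in S,\ v\in e_j\}$, which has mass $L$. It gives a nonempty $B'\subseteq S'$ with $(q_e(S'\setminus B'),L)\in R_{j,v}$ for all $(j,v)\in B'$. The projection $B$ of $B'$ to $J$ satisfies $q(S\setminus B)\le q_e(S'\setminus B')$, and hence satisfies (3). So the original system has a solution with intervals in the regions $R_j$, and
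$$\operatorname{val}'\ge(1-\eta)\operatorname{val}.\tag{6}$$

For small $\eta$ and large $k$, part (a) follows from (4)–(6) and Lemma 1.

**Proof of (b).** Restrict $\xi$ to a grid $0=t_0<\dots<t_r=1$, and put $u_i(x,y):=\mathbb P(\xi(x,y)>t_i)$ for $i<r$. These numbers lie in $[0,1]$ and are nonincreasing in $i$. Validity means $\sum_xq_y(x)(1-u_i(x,y))\le t_i$. The criterion is at least
$$\sum_{i<r}\bigl(\ell(t_{i+1})-\ell(t_i)\bigr)\sum_{x,y}Q(x,y)\max_{y'\ne y}u_i(x,y'),$$
with equality when all $\xi(x,y)$ are nondecreasing functions of one uniform random variable. Minimising this expression is a linear program.

Rounding $\xi$ up to a grid preserves validity. For OM, the grid $\{0,\epsilon,1\}$ loses nothing. For OU, a grid with $t_{i+1}\le(1+\eta)t_i$ for $i\ge1$ gives at most $(1+\eta)\operatorname{opt}^*_{\mathrm{OU}}+t_1$.

If every object has only one possible label, then $\operatorname{opt}_{\mathrm{OU}}=0$. Otherwise (2) gives $\operatorname{opt}^*_{\mathrm{OU}}\ge Q(x,y)q_{y'}(x)/2>0$ for some $x$ and $y\ne y'$. Taking $t_1$ to be $\eta$ times this bound gives a grid of polynomial size and a factor $1+2\eta$. ∎

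### 5.2 Proof of Theorem 3

**Upper bounds.** Let $\xi$ be valid. Fix a label $y$, and write $q:=q_y$ and $\mu_x:=\mathbb E\,\xi(x,y)$. Integrating the inequality $\sum_{x\in S}q(x)\mathbb P(\xi(x,y)>t)\ge q(S)-t$ over $t\in[0,q(S)]$ gives a standard scheduling inequality (cf. [11]):
$$\sum_{x\in S}q(x)\mu_x\ge q(S)^2/2\qquad\text{for all }S\subseteq\mathbf X.\tag{7}$$
We will find an order with $p(x,y)\le\phi(\tau)\mu_x$ for all $x$ and $\tau$, for a fixed function $\phi$. A maximum of expectations is at most the expectation of the maximum, so this gives $\mathrm{OU}(A)\le\mathbb E\phi(\tau)\cdot\mathrm{OU}(\xi)$.

In the deterministic case, order by $\mu_x$. Applying (7) to $S=\{x'\mid\mu_{x'}\le\mu_x\}$ gives $p(x,y)\le2\mu_x$.

In the smoothed case we take $\phi(\tau):=2\kappa Ih(1-\tau)$, whose mean is $2\kappa I^2$. Since $\kappa^2=\kappa+1$, the function $h$ is decreasing on $[0,1]$. It also satisfies
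$$1-rv\le\kappa h(r)h(v)\qquad(r,v\in[0,1]).\tag{8}$$
Indeed, $m:=\kappa h(r)$ satisfies $m^2=1+(m-r)^2/\kappa$. The Cauchy–Schwarz inequality then gives $1+(m-r)v\le m\sqrt{1+\kappa v^2}$, which is (8).

We apply Lemma 2 to the regions
$$R_x:=\{(a,b)\mid(1-\tau)a+\tau b\le\phi(\tau)\mu_x\text{ for all }\tau\in[0,1]\}.$$
Given $S$ of mass $L>0$, list it by increasing $\mu_x$, and let $s_xL$ be the mass listed before $x$. As a left Riemann sum of an increasing function, $\sum_{x\in S}q(x)h(1-s_x)$ is at most $LI$. By (7), some $x\in S$ therefore has $\mu_x\ge Lh(1-s_x)/(2I)$. For this $x$, (8) gives
$$(1-\tau)s_xL+\tau L=L\bigl(1-(1-s_x)(1-\tau)\bigr)\le\phi(\tau)\mu_x .$$
So $x$ and the objects listed after it form a set $B$ satisfying (3). Together with Theorem 2(b), both constructions take polynomial time.

**Lower bounds.** By Lemma 1, $\rho\ge\operatorname{val}/\operatorname{val}^*$ for every system. In the deterministic case, one item of mass 1 has $\operatorname{val}=1$ and $\operatorname{val}^*=1/2$.

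For the smoothed case we first bound the cost of the region $R$ of an item. Let $\beta$ be the largest second coordinate in $R$, and let $\sigma(L)$ be the maximum of its $L$-section, $L\le\beta$. We claim that
$$\int_0^\beta\frac{\sigma(L)}L\,dL\le\lambda\,c(R).\tag{9}$$
Put $L(v):=\beta e^{-\lambda v^2/2}$. At $\tau=1-v$, bound the supremum in $c(R)$ from below using the point $(\sigma(L(v)),L(v))$. This gives
$$\lambda c(R)\ge\lambda\int_0^1v\,\sigma(L(v))\,dv+\lambda\int_0^1(1-v)L(v)\,dv=\int_{L(1)}^\beta\frac{\sigma(L)}L\,dL+L(1),$$
where the last term is evaluated using the definition of $\lambda$. Since $\sigma(L)\le L$, (9) follows.

Now take $J:=\{1,\dots,n\}$, with weights $w_1:=1$ and $w_j:=1/(j(j-1))$ for $j\ge2$. We leave the weights unnormalised and measure masses and p-values in units of $1/n$; neither affects $\operatorname{val}/\operatorname{val}^*$. Let $\mathcal Q$ consist of all nonnegative integer vectors with $\sum_jq(j)/j\le1$. They have mass at most $n$. Variables $\xi_j$ uniform on $[0,j]$ are valid for all of them, so
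$$\operatorname{val}^*\le\tfrac12\ln n+1 .$$

Take the regions $R_j$ of an optimal solution. Let $W(s,L)$ be the total weight of the items $j$ with $(s,L)\in R_j$. We claim that
$$\sum_{s=0}^{L-1}W(s,L)\ge1-L/n\qquad(L=1,\dots,n).\tag{10}$$
This is clear if some $(s,L)$ lies in every $R_j$. Otherwise let $j(s)$ be the largest $j$ with $(s,L)\notin R_j$. Then $W(s,L)\ge1/j(s)-1/n$, and it suffices to show that $\sum_s1/j(s)>1$.

Suppose not. Then the sum of unit masses at $j(0),\dots,j(L-1)$ belongs to $\mathcal Q$. The top class of its support has interval $(a,L)$ for an integer $a<L$. This class carries $L-a$ of the unit masses, so it contains $j(s)$ for some $s\le a$. Then $(s,L)\in R_{j(s)}$, a contradiction. This proves (10).

Divide (10) by $L$ and sum over $L$. With $\beta_j$ and $\sigma_j$ referring to $R_j$, we get
$$\ln n-1\le\sum_jw_j\sum_{1\le L\le\beta_j}\frac{\sigma_j(L)+1}L .$$
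Regions are closed under scaling down, so $\sigma_j(L)/L$ is nonincreasing. Hence (9) bounds $\sum_L\sigma_j(L)/L$ by $\lambda c(R_j)$. Also $\beta_j\le2c(R_j)$, so for each $\eta>0$ we have $\sum_{L\le\beta_j}1/L\le\eta c(R_j)+O_\eta(1)$. Since $\sum_jw_j<2$, it follows that
$$\ln n\le(\lambda+\eta)\operatorname{val}+O_\eta(1).$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\rho\ge2/\lambda$. ∎

### 5.3 Proof of Theorem 4

By Lemma 1, $g(\delta)\ge\operatorname{val}$ for every system with $\operatorname{val}^*<\delta$. In the deterministic case, one item of mass $L$ slightly above $\epsilon$ has $\operatorname{val}=1$ and $\operatorname{val}^*\le1-\epsilon/L$. So $g(\delta)=1$.

Now consider smoothed predictors, and put $\Lambda:=\ln(1/\delta)$. We say that an item or object is *accepted* when its p-value exceeds $\epsilon$.

**Upper bound.** Take a valid $\xi$ with $\mathrm{OM}(\xi)<\delta$, and put $u(x,y):=\mathbb P(\xi(x,y)>\epsilon)$. Fix $y$. By (2), $\sum_xq_y(x)u(x,y)\ge1-\epsilon$. We construct an order that accepts each $x$ with probability at most
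$$\theta_x:=\delta+\Lambda u(x,y).$$

Make $T:=\{x\mid\theta_x\ge1\}$ the top class, and put $d:=1-\epsilon-q_y(T)$. If $d\le0$, no other object is ever accepted. Otherwise let $m(\theta):=q_y\{x\notin T\mid\theta_x\ge\theta\}$. Then
$$\int_\delta^1m(\theta)\,d\theta=\Lambda\sum_{x\notin T}q_y(x)u(x,y)\ge\Lambda d=\int_\delta^1\frac d\theta\,d\theta,$$
so $\theta m(\theta)\ge d$ for some $\theta\in[\delta,1]$.

Make $\{x\notin T\mid\theta_x\ge\theta\}$ the middle class, and put the remaining objects at the bottom. The middle class has interval $(\epsilon+d-m(\theta),\ \epsilon+d)$. It is accepted with probability $d/m(\theta)\le\theta$, and the bottom class is never accepted.

Do this for every label. All acceptance events are upper intervals of values of the same $\tau$, so they are nested. Therefore
$$\mathrm{OM}(A)\le\sum_{x,y}Q(x,y)\max_{y'\ne y}\bigl(\delta+\Lambda u(x,y')\bigr)\le\delta+\Lambda\delta .$$
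By Theorem 2(b), the construction takes polynomial time.

**Lower bound.** We may assume $\Lambda>4$. Let $n:=\lfloor1/\delta\rfloor+1$ and $H_n:=\sum_{i\le n}1/i$, so that $H_n>\Lambda$. Take $J:=\{1,\dots,n\}$ and
$$w_j:=\frac1{j(j+1)}\ \ (j<n),\qquad w_n:=\frac1n,\qquad u_j:=\frac j{nH_n}\le1-\epsilon .$$
For each nonzero nonnegative integer vector with sum at most $n$, let $\mathcal Q$ contain the multiple $q$ of it that satisfies $\sum_jq(j)(1-u_j)=\epsilon$. Its mass is at most 1. The family with $\xi_j=1$ with probability $u_j$, and $\xi_j=\epsilon$ otherwise, is valid. Hence $\operatorname{val}^*\le\sum_jw_ju_j=1/n<\delta$.

Let $c_j:=c(R_j)$ in an optimal solution. For $i=1,\dots,n$, let $j(i)$ be the largest $j$ with $c_j<1/i$, or 0 if there is none. The sequence $j(i)$ is nonincreasing. We claim that
$$D:=\frac1{nH_n}\sum_{i=1}^nj(i)<1.\tag{11}$$

Suppose $D>0$. Place a unit mass at $j(i)$ for each $i$ with $j(i)\ge1$, and let $q\in\mathcal Q$ be $\alpha$ times this vector. The mass of $q$ is $\epsilon+\alpha D$. If the top class of its support carries $m$ of the unit masses, that class is accepted with probability $\min(1,D/m)$. It contains $j(i)$ for some $i\ge m$, so $\min(1,D/m)\le c_{j(i)}<1/m$. This proves (11).

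Let $r$ be the number of indices $i$ with $j(i)=n$. For $i>r$, the items $j>j(i)$ have total weight $1/(j(i)+1)$, and all of them have $c_j\ge1/i$. Moreover,
$$c_j\ge\sum_{i=1}^n\frac{\mathbf 1_{\{c_j\ge1/i\}}}{i(i+1)} .$$
Using the inequality of arithmetic and geometric means and then (11), we obtain
$$\begin{aligned}
\operatorname{val}&\ge\sum_{i=r+1}^n\frac1{i(i+1)(j(i)+1)}\ge\sum_{i=r+1}^n\Bigl(\frac2{n(i+1)}-\frac{j(i)+1}{n^2}\Bigr)\\
&\ge\frac{2(H_{n+1}-H_{r+1})-(H_n-r+1)}n\ge\frac{H_n-3}n .
\end{aligned}$$
The last step uses $H_{r+1}\le1+r/2$. Finally, $1/n\ge\delta(1-\delta)$ and $\delta\Lambda<1$, so $\operatorname{val}\ge\delta(\Lambda-4)$. ∎

### 5.4 Proof of Theorem 5

We adapt the reductions from three-dimensional matching used in [8] and [5]. The input consists of three disjoint $n$-element sets and a collection of triples $(a,b,c)$, one element from each set, with every element lying in one, two, or three triples. By Petrank [10], there is $\gamma_0>0$ for which it is NP-hard to distinguish the case of $n$ disjoint triples (*Yes*) from the case of at most $(1-\gamma_0)n$ disjoint triples (*No*).

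**The graph.** The vertices of a graph $G_0$ are the elements and the triples. A triple $t=(a,b,c)$ is joined to $a$ by an edge of weight 2, and to $b$ and $c$ by edges of weight 1. Define capacities
$$\beta_t:=2,\qquad\beta_b=\beta_c:=1,\qquad\beta_a:=2(d_a-1),$$
where $d_a$ is the number of triples containing $a$. The total capacity equals the total weight.

Form $G$ from two copies of $G_0$ by joining the two copies of each vertex $v$ with two parallel *twin edges* of weight $9-\beta_v\ge5$. The graph $G$ has $K\le12n$ vertices, total weight $9K$, and weighted degrees at most 20. We assign edges to their endpoints, and the *load* of a vertex is the total weight assigned to it.

In the Yes case, all edges can be assigned so that every load is 9. A triple in the matching takes its edge of weight 2, any other triple takes its two edges of weight 1, and the remaining edges of $G_0$ go to the elements. Each vertex also takes one twin edge.

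In the No case, we claim that
$$\text{a partial assignment with all loads at most 9 omits at least }\gamma_0K/36\text{ edges.}\tag{12}$$
Work in the first copy of $G_0$. Call $a$ *good* if, for each triple $t=(a,b,c)$, the three edges of $G_0$ at $t$ and the twin edges at $t,a,b,c$ are all assigned. An omitted edge prevents at most three elements $a$ from being good.

A vertex $v$ whose twin edges are both assigned takes exactly one of them, so it takes weight at most $\beta_v$ from $G_0$. Hence a good $a$ leaves one of its edges to some triple $t=(a,b,c)$, and $t$ leaves its other two edges to $b$ and $c$. These triples are disjoint because $\beta_b=\beta_c=1$. So at least $\gamma_0n$ elements $a$ are not good, which proves (12).

**The distribution.** The labels are the vertices of $G$, each of probability $1/K$. The objects are the edges and one private object for each vertex. For an edge $e$ of weight $\omega_e$, set $q_v(e)=q(e):=\epsilon\omega_e/9$ at both endpoints $v$. The rest of $q_v$ goes to the private object of $v$; this is possible as $20\epsilon/9\le1$. Then $Q_{\mathbf X}(e)=2q(e)/K$, and the edges have total probability $2\epsilon$. Put $D:=K^{-1}\sum_eq(e)^2\le\epsilon^2$.

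*The Yes case.* For each label $v$, put first the objects of $q_v$-mass zero, then the edges assigned to $v$ as one class, and then everything else. The middle class has interval $(0,\epsilon)$, so $\mathrm E=0$. For smoothed predictors, $\mathrm F\le2\epsilon\cdot\epsilon/2=\epsilon^2$.

For deterministic predictors, any set $S$ of edges at $v$ satisfies
$$2\sum_{e\in S}q(e)p(e,v)\ge q(S)^2+\sum_{e\in S}q(e)^2,\tag{13}$$
with equality if $S$ is strictly ordered and precedes all other objects of positive mass. Breaking the ties in the middle classes therefore gives $\mathrm F\le\epsilon^2+D$.

*The No case.* Take any conformity measure, and let $\mathrm M_t$ be its M criterion at level $t$. Let $\epsilon\le t\le21\epsilon/20$, and consider an edge with $\mathbb P_\tau(|\Gamma^t(e)|>1)\le1/20$. The events $\{p(e,v)>t\}$ are nested, so one of its endpoints has $\mathbb P_\tau(p(e,v)>t)\le1/20$. Assign $e$ to that endpoint.

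By (2), every load is at most $9\cdot21/19<10$, and hence at most 9. So (12) gives
$$\mathrm M_t\ge\frac{\gamma_0K}{36}\cdot\frac{2\epsilon}{9K}\cdot\frac1{20}=\frac{\gamma_0\epsilon}{3240}.$$
With $t=\epsilon$, this proves the first statement of the theorem.

Now let $t\le\epsilon$. A prediction set of size at most 1 for an edge is wrong with conditional probability at least $1/2$, and the overall error probability is at most $t$. Thus $\mathrm M_t\ge2(\epsilon-t)$, and
$$\mathrm U=\int_0^1\mathrm M_t\,dt\ge\epsilon^2+\frac{\gamma_0\epsilon^2}{64800}.$$
This is the required gap for smoothed predictors.

For deterministic predictors, assign each edge to an endpoint with the smaller p-value. The resulting loads $l_v$ are integers with mean 9. Dropping at most $\sum_v(l_v-9)^+$ edges makes all loads at most 9, so (12) gives $\sum_v(l_v-9)^2\ge\gamma_0K/36$. By (13),
$$\mathrm U\ge\frac{\epsilon^2}{81K}\sum_vl_v^2+D\ge\epsilon^2+D+\frac{\gamma_0\epsilon^2}{2916}.$$

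Take $\epsilon=0.45$ and use $\mathrm U\le\mathrm F$. The additive gaps are then absolute constants. The bounds in the Yes case are below 1, so the multiplicative gaps follow. ∎

## 6 A Fixed Number of Labels

The reductions above use unboundedly many labels. For additive gaps this cannot be avoided.

**Theorem 6.** *Fix $K=|\mathbf Y|$ and $\eta>0$. For each of the ten criteria, a conformity measure with $C(A)\le\operatorname{opt}_C+\eta$ can be found in polynomial time.*

*Proof.* It suffices to achieve an error of $3K\eta$ when $1/\eta$ is an integer. A *template* specifies, for each label, a list of classes, linear constraints on their masses, and the upper bound on $\ell(p)$ that these constraints guarantee in each class.

For $\ell(p)=p$, choose multiples $0=t_0\le\dots\le t_r=1$ of $\eta$, with $r\le2/\eta$. The first $i$ classes must have mass at most $t_i$ for $i<r$, and the bound in class $i$ is $(1-\tau)t_{i-1}+\tau t_i$. An optimal order fits such a template with bounds exceeding its p-values by at most $2\eta$. To see this, merge the classes whose intervals lie in the same cell of the $\eta$-grid, and round the class boundaries up.

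For $\ell(p)=\mathbf 1_{\{p>\epsilon\}}$, choose a multiple $\theta\in[0,1]$ of $\eta$ and three classes, of masses $m_1,m_2,m_3$. The constraint is $m_1+(1-\theta)m_2\le\epsilon$, and the bounds are $0$, $\mathbf 1_{\{\tau>1-\theta\}}$, and $1$. The middle class is omitted for deterministic predictors. An optimal order has at most one class with acceptance probability strictly between 0 and 1, and it fits a template once that probability is rounded up.

There are $O(1)$ templates. For one of them, the criterion evaluated on the bounds has minimum at most $\operatorname{opt}_C+2K\eta$.

For a given template, each object chooses one of $O(1)$ vectors of classes, at a cost of at most $KQ_{\mathbf X}(x)$. The choices are subject to at most $d=O(1)$ packing constraints, none of which involves a top class. As for multidimensional knapsack [3], enumerate the choices of the objects with $Q_{\mathbf X}(x)>\eta/d$, and solve the linear relaxation for the others. A basic optimal solution splits at most $d$ objects. Moving them to the top classes preserves the constraints and costs at most $K\eta$. ∎

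For M and E the error cannot be made multiplicative, even with two labels. If both labels have the same $q_y$ and $\epsilon=1/2$, then $\operatorname{opt}_{\mathrm M}=0$ exactly when $\mathbf X$ splits into two sets of equal mass, which is the Partition problem.

**Remark.** Theorem 6 of the arXiv version of [16] asserts that, for two labels, some refinement of the conditional probability measure is label-conditionally U-optimal, and some refinement is M-optimal. This is not always so. Let $\mathbf X=\{1,2,3\}$, let the labels 0 and 1 be equiprobable, and let
$$q_0=(0.3,\,0.5,\,0.2),\qquad q_1=(0.2,\,0.5,\,0.3).$$
Every refinement has $\mathrm U=0.275$ and, at $\epsilon=0.5$, $\mathrm M=0.2$. The orders $2\prec3\prec1$ for label 0 and $1\prec3\prec2$ for label 1 give $\mathrm U=0.2375$ and $\mathrm M=0$. None of our results uses that theorem.

## 7 Conclusion

In the label-conditional setting, and assuming P ≠ NP, the four probabilistic criteria are the only ones among the ten that admit approximation schemes. This adds a computational argument in their favour to the conceptual one in [16]. Several questions remain open:

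- What is the value of $\rho$ for smoothed predictors? It is the exact threshold for estimating $\operatorname{opt}_{\mathrm{OU}}$, but we have only placed it between 1.66 and 1.71.
- What are the thresholds for U and F, and the best additive errors for M and E? Here we have only lower bounds.
- Do Theorems 3 and 4 change for equiprobable labels? Their lower bounds use one dominant label and many rare ones, whereas Theorem 5 does not.
- Do U, F, OU, and OM have multiplicative approximation schemes for every fixed number of labels?
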